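\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\one}{\bm 1}
\newcommand{\off}{\mathrm{off}}

\begin{document}

\title{The Price of Not Learning Channel/Estimator Statistics:\\ Sharp Limits for Memoryless Scheduling with Rate Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A scheduler that works from inaccurate channel estimates normally either knows the channel/estimator joint statistics or learns them. We determine what can be achieved by a \emph{blind} policy, which does neither: it is a fixed randomized function of the current queue lengths and estimates. We consider a downlink with $N$ users, \emph{i.i.d.} channels with states and estimates in $\{0,\ldots,K\}$, and bounded \emph{i.i.d.} arrivals that leave a slot empty with positive probability. With one user, the largest fraction of the stability region that a blind policy can guarantee is $(1+o(1))/\ln K$. With two or more users, one blind policy stabilizes the whole interior of the region for all statistics, and the loss appears in the backlog. Suppose that every user has arrival rate at least one, slack at least one, and at most $2K$ arrivals per slot. For fixed $N\ge2$ and $K\to\infty$, the optimal worst-case mean backlog of a blind policy is then
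\[
K^{\left(\frac{3N}{2(N-1)}+o(1)\right)K},
\]
against $O(NK^2)$ with known statistics. The lower bound rests on a cut-set inequality, which shows that only $N-1$ of the $N$ queue dimensions can serve as memory.
\end{abstract}

\section{Introduction}

Maximum-weight scheduling (\cite{TE}) is throughput-optimal without knowing the arrival rates and without keeping any record of the past. When the scheduler sees only estimates of the channels, however, its weights depend on the joint statistics of channel and estimate. It is natural to ask whether the queue lengths can stand in for this knowledge too.

In \cite{OMES}, Ouyang, Murugesan, Eryilmaz and Shroff characterize the stability region $\Lambda$ of stationary policies that use the queue lengths, the estimates and the joint statistics. They show that a maximum-weight policy $\Psi$ attains it. For unknown statistics, they observe that taking the estimates at face value shrinks the region, and they argue from this that the statistics should be learned. Their learning policy explores in a fraction $\gamma$ of the slots and approaches $\Lambda$ as $\gamma\to0$. Their comparison involves just one way of not learning, and it leaves open how well the best one performs.

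Later works make learning more efficient. In \cite{KSJS} and \cite{FLW}, the authors use bandit methods for queues with unknown service rates. The backlog bounds in \cite{FLW} are polynomial in the size of the system and nearly optimal in the slack. In \cite{WAN}, the authors give polynomial upper and lower bounds for a single queue with a continuum of rates. All these policies store empirical estimates.

Closer to our question are works on robust and limited-memory control. In \cite{BT}, longest-queue-first is shown to be throughput-optimal for parallel servers whose activity graph is a tree. In \cite{PWZ}, the authors handle factorized service rates by storing an allocation vector and updating it from changes in the queues. In \cite{XZ}, the authors relate the capacity region to the memory of a scheduler that observes the queues through noise, and \cite{GTZ} studies the memory and messages needed to dispatch to servers of unknown speeds. Our scheduler sees the queues exactly, stores nothing, and faces unstructured statistics. We make two contributions.

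\begin{itemize}
\item We prove lower bounds for all blind policies. With one user, the best guaranteed fraction of $\Lambda$ is $(1+o(1))/\ln K$ (Proposition~\ref{prop:one}). With a fixed number $N\ge2$ of users, the worst-case mean backlog at unit slack is at least $K^{(3N/(2(N-1))-o(1))K}$ (Proposition~\ref{prop:lower}).
\item For $N\ge2$, we construct a blind policy that attains this exponent on the unit-slack class defined in Section~2. The same policy stabilizes the interior of $\Lambda$ for all statistics and all bounded arrivals allowed by the model (Theorem~\ref{thm:main}). Hence, with several users, the region of \cite{OMES} needs neither knowledge of the statistics nor stored estimates of them, but a backlog polynomial in $K$ cannot be guaranteed without some knowledge or memory.
\end{itemize}

Several ingredients are borrowed. Searching through a dense list of controllers is an idea from adaptive control (\cite{Mar}), and queue lengths are used to simulate a machine in \cite{Gam}. The harmonic distributions in the one-user result are standard in robust pricing (\cite{EM}). The quadratic loss from coarse priority classes is known from auction theory (\cite{BNS}). Drift conditions over several slots are used as in \cite{MT}.

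Section~2 gives the model. Section~3 contains the lower bounds and Section~4 the matching policy. Section~5 concludes, and the appendices contain the longer proofs.

\section{System Model}

We use the downlink of \cite{OMES} with state space $\mathcal S=\{0,\ldots,K\}$, and write $M=K+1$. In slot $t$, user $i$ has a channel state $C_i[t]\in\mathcal S$ and an estimate $\widehat C_i[t]\in\mathcal S$. These pairs are independent across users and \emph{i.i.d.} across slots, with arbitrary joint laws. The scheduler sees the estimates and chooses a user $I[t]$ and a rate $r[t]\in\mathcal S$. Rate $0$ means idling. The queues start empty and evolve as
\[
Q_i[t+1]=\big[Q_i[t]-r[t]\,\one(I[t]=i,\ r[t]\le C_i[t])\big]^++A_i[t].
\]
Throughout, the arrival vectors $A[t]\in\mathbb Z_+^N$ are \emph{i.i.d.}, bounded and independent of the channels and estimates, with mean $\lambda$ and $P(A[t]=0)>0$. An \emph{instance} consists of the joint statistics and the arrival law. We write $|q|=\sum_iq_i$ and $\|q\|=\max_i|q_i|$. Distances refer to $\|\cdot\|$, and vector inequalities are coordinatewise.

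A \emph{table} $\phi$ assigns to each vector of estimates a distribution over pairs (user, rate). Let $\mu(\phi)$ be the vector of mean service that it offers. By \cite[Proposition 1]{OMES}, the stability region under known statistics is
\[
\Lambda=\{\lambda\ge0:\ \lambda\le\mu(\phi)\text{ for some table }\phi\}.
\]
Put $v_i(c)=\max_r rP(C_i\ge r\mid\widehat C_i=c)$. For weights $\omega\ge0$, the maximum of $\omega\cdot\lambda$ over $\Lambda$ is $E\max_i\omega_iv_i(\widehat C_i)$.

A \emph{blind policy} assigns a table $\phi_q$ to every queue vector $q$, without reference to the instance. It makes $Q[t]$ a Markov chain. We call it \emph{stable} on an instance if $Q[t]$ converges in distribution to a proper limit. Its \emph{mean backlog} is
\[
\overline Q=\limsup_{t\to\infty}\frac1t\sum_{s<t}E|Q[s]|.
\]

To compare backlogs we fix the slack. The \emph{unit-slack class} consists of the instances with $A_i[t]\le2K$, $\lambda\ge\one$ and $\lambda+\one\in\Lambda$. On this class, the quadratic drift bound for the informed policy $\Psi$ (\cite[Appendix B]{OMES}) gives $\overline Q\le3NK^2$. We study
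\[
B^*(N,K)=\inf_{\text{blind policies}}\ \sup_{\text{unit-slack instances}}\overline Q .
\]

\section{Limits of Blind Scheduling}

\subsection{A Cut-Set Bound}

A blind policy can hold information only in the position of the queue vector. A box of side $B$ has about $B^N$ positions, each with its own table. However, one suitable table somewhere in the box is not enough. Bursts of arrivals push the state outward, and to return it must find suitable tables on many of the surfaces $|q|=s$. Each such surface has only $O(B^{N-1})$ points. The next lemma makes this precise.

\begin{lemma}\label{lem:cut}
Fix a blind policy and an instance, and let $D=|Q[t+1]|-|Q[t]|$. Suppose that, for an integer $L\ge2$, we have $|D|\le L$ and $E_qD^+\ge1/L$ in every state $q$. Let $0<\delta\le1$. Call a level $s$ \emph{fast} if $E_qD<\delta$ for some $q$ with $|q|=s$, and let $b(s)$ count the fast levels in $[0,s]$. Put $\beta=\delta/(8L^2)$ and $\Gamma=4L^2$. Then, for every stationary distribution $\pi$ and integer $B\ge L$,
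\[
\pi(|q|\le B)\le\frac{8L^2}{\delta}\,e^{-\beta B}\,\Gamma^{b(2B)} .
\]
\end{lemma}

\begin{proof}
Let $g(s)=e^{-\beta s}\Gamma^{b(s)}$ and $f(s)=\sum_{0\le u<\min(s,2B)}g(u)$. If $s=|q|\le2B-L$, the drift of $f(|Q|)$ at $q$ is at least
\[
g(s)e^{-\beta L}\Big(E_qD^+-e^{2\beta L}\,\Gamma^{-\one(s\text{ fast})}E_qD^-\Big).
\]
At a level that is not fast, the bracket is at least $\delta-(e^{2\beta L}-1)L\ge\delta/2$. At a fast level it is at least $1/L-2L/\Gamma=1/(2L)$. So the drift is positive for $s\le 2B-L$, and it is at least $e^{-\beta B}\delta/(4L)$ for $s\le B$. For $s>2B-L$, the function $f$ falls by at most $2Le^{-2\beta B}\Gamma^{b(2B)}$ in one slot. Since $f$ is bounded, its mean drift under $\pi$ is zero, and the claim follows.
\end{proof}

\subsection{One User: Loss of Throughput}

For $N=1$ each surface is a single point, however large the queue becomes. Write $\Lambda=[0,\lambda_{\max}]$. Let $\rho(K)$ be the supremum of those $\rho$ for which some blind policy is stable on every instance with $\lambda<\rho\lambda_{\max}$. Let $H_K=\sum_{r=1}^K1/r$.

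\begin{proposition}\label{prop:one}
We have $1/H_K\le\rho(K)\le(1+o(1))/\ln K$ as $K\to\infty$.
\end{proposition}

\textit{Proof Outline:} Choosing rate $r$ with probability proportional to $1/r$ gives the first inequality. For the second, we assign a random capacity to each estimate in such a way that no rate has expected goodput above one. Fast levels are then too sparse for Lemma~\ref{lem:cut} to allow a stationary distribution. See Appendix~A.

\subsection{Several Users: Loss in Backlog}

\begin{proposition}\label{prop:lower}
For fixed $N\ge2$ and $K\to\infty$, $\ B^*(N,K)\ge K^{(\frac{3N}{2(N-1)}-o(1))K}$.
\end{proposition}

\textit{Proof Outline:} We draw the statistics at random. Consider a table whose sum rate is within a constant of the optimum. For almost every user and estimate, it must identify the best rate among about $K$ candidates and the priority among about $\sqrt K$. A fixed table does this with probability at most $K^{-(3/2-o(1))NK}$. Lemma~\ref{lem:cut} then forces $B^{N-1}$ to be about the reciprocal of this probability. See Appendix~B.

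\medskip
Both proofs use uniformly distributed estimates. They therefore remain valid if the scheduler knows the marginal statistics of the estimator, as is assumed in \cite{OMES}.

\section{A Blind Policy with the Optimal Exponent}

\subsection{The Policy}

The policy idles in most states, so the queue vector drifts outward. On its way it crosses thin \emph{shells}, each of which tests one table. A table that can serve all the traffic steers the state along its shell into a \emph{lane}, which runs inward parallel to an axis. The innermost lanes end in \emph{bays} near the origin, where the state then rests for a very long time. About $T$ parallel lanes fit into a cross-section whose side is proportional to $T^{1/(N-1)}$, and this determines the backlog.

Two further features are needed. Tables are slightly handicapped in the shells, so that any table which passes the test has a margin in the lane. Also, shells come in generations whose lanes use two axes alternately, which keeps them disjoint even for $N=2$.

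Let $N\ge2$ and let tables $\phi_1,\ldots,\phi_T$ be given. Extend this list by enumerating all tables with rational probabilities. Fix an integer $n_0\ge\max\{C_0,(\log_2T)^2\}$, where $C_0$ is a sufficiently large absolute constant. \emph{Generation} $n\ge n_0$ has parameters
\[
R_n=8^n,\quad w_n=n^{5/2},\quad W_n=n^4,\quad \kappa_n=n^{-1/100},\quad m_n=T+n,\quad s_n=\lceil m_n^{1/(N-1)}\rceil .
\]
Its \emph{axis} is the user $p\in\{1,2\}$ with $p\equiv n \pmod 2$, and the other users are \emph{lateral}. Choose distinct points $y^1,\ldots,y^{m_n}$ of $\{4W_n,8W_n,\ldots,4s_nW_n\}^{N-1}$ in decreasing lexicographic order. Their coordinates are indexed by the lateral users.

For $1\le j\le m_n$, write $w=w_n$, $y=y^j$, $\off(q)=\max_{i\ne p}|q_i-y_i|$, and
\[
a=R_n+jR_n^{0.8},\qquad
d=\begin{cases}R_n/16-jR_n^{0.8},&n>n_0,\\0,&n=n_0.\end{cases}
\]
\emph{Track} $(n,j)$ has \emph{radius} $a$ and is the union of
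\begin{align*}
\text{its shell}\quad&\{q:\ a-w\le\|q\|\le a+w,\ \ q_p\ge R_n^{0.6},\ \ q_i\ge y_i-w\text{ for }i\neq p\},\\
\text{its lane}\quad&\{q:\ d-w\le q_p\le a+w,\ \ \off(q)\le w\}.
\end{align*}
For $n=n_0$, the lane also includes the bay $\{q:q_p\le W_n,\ \off(q)\le W_n\}$. A state of the lane is \emph{aligned} if $q_p<a-w$ or $\max\{\off(q),q_p-a\}\le w/2$. Distinct tracks are disjoint by Lemma~\ref{lem:geo} in Appendix~C.

\medskip\noindent
\fbox{\parbox{0.96\linewidth}{
\textbf{Track policy}

\smallskip
If the queue vector $q$ lies on no track, idle. If it lies on track $(n,j)$, proceed as follows.

\smallskip
\emph{(1) Thresholds.} Set $f_p=d$ if $q$ is aligned, and $f_p=a$ otherwise. For lateral $i$, set $f_i=y_i$ if $q$ is in the lane or $q_p\ge a-w$, and $f_i=a$ otherwise.

\smallskip
\emph{(2) Handicap.} Idle with probability $\kappa_n$ if $q$ is in the lane, and with probability $2\kappa_n$ otherwise.

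\smallskip
\emph{(3) Transmission.} If the slot is not idle, draw $(i,r)$ from table $\phi_j$ at the current estimates. Transmit to user $i$ at rate $r$ if $q_i>f_i$, and idle otherwise.
}}

\subsection{Stability and Backlog}

\begin{proposition}\label{prop:track}
For $N\ge2$, the track policy has the following properties.

(i) It is stable on every instance with $\lambda$ in the interior of $\Lambda$.

(ii) Let $J\ge K$ and $0<\varepsilon\le1$ satisfy $n_0\ge(NJ/\varepsilon)^{1000}$. Suppose that $A_i[t]\le J$ for all $i$, that $\lambda\ge\varepsilon\one$, and that $\mu(\phi_h)\ge\lambda+\varepsilon\one$ for some $h\le T$. Then
\[
\overline Q\le13\,N\,n_0^5\,T^{1/(N-1)} .
\]
\end{proposition}

\textit{Proof Outline:} The lexicographic order makes moves between neighboring lanes irreversible. The handicap keeps inadequate tables from leading the state out of a shell and into a lane. Thus the search visits tracks in order, and no track holds it for more than about $\exp(n^{2.7})$ slots. With high probability the search ends in a descent by one generation, so $\exp(n^3)$ serves as a Lyapunov function. A bay with an adequate table holds the state for longer than all of this takes. See Appendix~C.

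\medskip
Interior points of $\Lambda$ have all $\lambda_i>0$, so part (i) is consistent with Proposition~\ref{prop:one}. Together they show that a second user with arbitrarily light traffic raises the throughput that can be guaranteed to the first by a factor of about $\ln K$.

\subsection{The Optimal Exponent}

It remains to choose a short list of tables.

\begin{lemma}\label{lem:cover}
For fixed $N$ there is a list of at most $K^{(3/2+o(1))NK}$ tables such that, on every unit-slack instance, one of them satisfies $\mu(\phi)\ge\lambda+\frac12\one$.
\end{lemma}

\textit{Proof Outline:} For each estimate we record its best rate and one of $O(\sqrt K)$ priority classes. The loss from forming classes is quadratic in their size. See Appendix~D.

\begin{theorem}\label{thm:main}
For fixed $N\ge2$ and $K\to\infty$,
\[
B^*(N,K)=K^{\left(\frac{3N}{2(N-1)}+o(1)\right)K}.
\]
The exponent is attained by a blind policy that is also stable on every instance with $\lambda$ in the interior of $\Lambda$.
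\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:track} to the list of Lemma~\ref{lem:cover}, with $J=2K$, $\varepsilon=1/2$ and $n_0=(4NK)^{1000}$. For large $K$, this $n_0$ exceeds $C_0$ and $(\log_2T)^2$. The factor $13Nn_0^5$ is $K^{o(K)}$. Proposition~\ref{prop:lower} gives the matching lower bound.
\end{proof}

\section{Conclusion}

We have quantified the cost of scheduling with neither the channel/estimator statistics nor any memory. In the worst case, a single user keeps only about a $1/\ln K$ fraction of its throughput. Several users keep the whole interior of the stability region, but at unit slack their worst-case backlog grows with the exponent of Theorem~\ref{thm:main}. The track policy is meant to show that this exponent is exact, and its constants are far too large for practical use. Our results assume bounded \emph{i.i.d.} arrivals, and the lower bounds use the freedom of the model to relate estimates to channels arbitrarily. Structured estimators may admit shorter lists of tables, to which Proposition~\ref{prop:track} applies directly.

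\appendix

\section{Proof of Proposition~\ref{prop:one}}

\emph{(Achievability)} Choose $r\in\{1,\ldots,K\}$ with probability $1/(rH_K)$. The offered service is \emph{i.i.d.} with mean $\sum_{r\ge1}P(C\ge r)/H_K=E[C]/H_K\ge\lambda_{\max}/H_K$. The queue is stable for every smaller arrival rate.

\emph{(Converse)} Fix a blind policy and $\delta\in(0,1]$, and let $n=\lfloor K/\ln^2K\rfloor$. Draw independent integers $\theta_c\in[1,n]$, $c\in\mathcal S$, with $P(\theta_c\ge r)=1/r$ for $1\le r\le n$. Let $\widehat C$ be uniform and $C=\theta_{\widehat C}$. Then $\lambda_{\max}=M^{-1}\sum_c\theta_c$ has mean $H_n$ and variance at most $2n/M$. So $\lambda_{\max}\ge H_n-1$ with probability $1-o(1)$.

Let the arrivals take the values $0$ and $n+1$, with mean $1+2\delta$. Lemma~\ref{lem:cut} applies with $L=n+1$, and level $q$ can be fast only if $\mu(\phi_q)>1+\delta$. For fixed $q$, the quantity $\mu(\phi_q)$ is an average of $M$ independent variables in $[0,n]$. Each has mean at most one, because $rP(\theta_c\ge r)\le1$ for every $r$. By the Chernoff bound, a level is fast with probability at most
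\[
p_K=\exp(-\delta^2M/(3n))\le\exp(-\delta^2\ln^2K/3).
\]
Fatou's lemma gives $E\liminf_Bb(2B)/B\le2p_K$, which is smaller than every power of $1/K$ for large $K$. Hence, with probability $1-o(1)$, we have $b(2B)\ln\Gamma\le\beta B/2$ for infinitely many $B$. Along these $B$, Lemma~\ref{lem:cut} would give $\pi(q\le B)\to0$ for any stationary $\pi$. So no stationary distribution exists, and the policy is unstable.

Both events hold for some instance. Therefore $\rho(K)\le(1+2\delta)/(H_n-1)$ for large $K$. Since $H_n\sim\ln K$ and $\delta$ is arbitrary, the proof is complete. \qed

\section{Proof of Proposition~\ref{prop:lower}}

Implied constants in this appendix depend only on $N$. Let all estimates be uniform. For each pair $(i,c)$, independently draw $u_{ic}$ uniformly from $[0,1]$ and $\theta_{ic}$ uniformly from the integers in $(K/2,K]$. Put $v_{ic}=K(1+u_{ic})/4$. Given $\widehat C_i=c$, let $C_i=\theta_{ic}$ with probability $v_{ic}/\theta_{ic}\in[1/4,1]$, and $C_i=0$ otherwise. Then $v_i(c)=v_{ic}$.

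Let $\mu^*$ be the service vector of the table that schedules the user $I^*$ with the largest $v_i(\widehat C_i)$, at its best rate. Let $F_i$ be the empirical distribution function of $(u_{ic})_c$, and put $\zeta=K^{-1/2}\ln K$. Call the draw \emph{typical} if $|F_i(z)-z|\le\zeta$ for all $i$ and $z\in[0,1]$. By the Dvoretzky--Kiefer--Wolfowitz inequality, this fails with probability at most $2Ne^{-2M\zeta^2}=o(1)$.

\begin{lemma}\label{lem:rare}
There is $p_K=K^{-(3/2-o(1))NK}$ such that, for every table $\phi$,
\[
P\big(\text{the draw is typical and }|\mu(\phi)|\ge|\mu^*|-N-1\big)\le p_K .
\]
\end{lemma}

\begin{proof}
Let $x_{ic}$ be the probability that $\phi$ selects user $i$ given $\widehat C_i=c$. Let $Z_{ic}$ have the conditional law of the rate that it then uses. Both depend on $\phi$ alone. Writing $I$ for the selected user,
\begin{equation}\label{eq:loss}
|\mu^*|-|\mu(\phi)|=E\big[v_{I^*}(\widehat C_{I^*})-v_I(\widehat C_I)\big]+\frac1M\sum_{i,c}x_{ic}\frac{v_{ic}}{\theta_{ic}}\,\ell_{ic},
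\end{equation}
where $\ell_{ic}=E[\theta_{ic}-Z_{ic}\one(Z_{ic}\le\theta_{ic})]$. These expectations are taken with the draw fixed. Suppose that the event in the lemma occurs. Both terms of (\ref{eq:loss}) are nonnegative, so each is at most $N+1$.

By typicality, the probability that two of the values $u_{i\widehat C_i}$ lie within $\zeta$ of each other is $O(\zeta)$. When no two do, choosing $I\ne I^*$ loses at least $K\zeta/4$. Hence $P(I\ne I^*)=O(\zeta)$. Also
\[
P(I^*=i\mid\widehat C_i=c)=\prod_{j\ne i}F_j(u_{ic})=u_{ic}^{N-1}+O(\zeta).
\]
It follows that $M^{-1}\sum_{i,c}|x_{ic}-u_{ic}^{N-1}|=O(\zeta)$. By Markov's inequality and typicality, all but $O(M/\ln K)$ pairs satisfy
\begin{equation}\label{eq:pair}
u_{ic}\ge1/\ln K,\qquad|x_{ic}-u_{ic}^{N-1}|\le\zeta\ln K,\qquad x_{ic}\ell_{ic}\le\ln K .
\end{equation}

The first two conditions confine $u_{ic}$ to an interval of length at most $2\zeta\ln^{N-1}K$ determined by $\phi$. For large $K$ they also give $x_{ic}\ge\frac12\ln^{1-N}K$, so $\ell_{ic}\le2\ln^NK$. By Markov's inequality, $Z_{ic}$ then lies in $[\theta_{ic}-6\ln^NK,\theta_{ic}]$ with probability at least $2/3$. So $\theta_{ic}$ is within $6\ln^NK$ of the median of $Z_{ic}$.

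Under the unconditioned draw, (\ref{eq:pair}) depends only on $(u_{ic},\theta_{ic})$. It therefore holds independently for different pairs, each time with probability at most $K^{-3/2}(\ln K)^{O(1)}$. A union bound over the set of exceptional pairs gives
\[
p_K=2^{NM}\big(K^{-3/2}(\ln K)^{O(1)}\big)^{NM-O(M/\ln K)} .\qedhere
\]
\end{proof}

For a typical draw, $\mu_i^*\ge\frac K4(\frac1N-O(\zeta))\ge2$. Set $\lambda=\mu^*-\one$, and let the $A_i$ be independent with values in $\{0,2K\}$. This is a unit-slack instance.

Fix a blind policy. Lemma~\ref{lem:cut} applies with $L=2NK$ and $\delta=1$, since $E_qD^+\ge KP(A_1=2K)\ge1/2$. Moreover $E_qD\ge|\mu^*|-N-|\mu(\phi_q)|$. So Lemma~\ref{lem:rare} gives
\[
E[b(2B);\ \text{typical}]\le(2B+1)^Np_K .
\]
Take $B=\lfloor(K^3p_K)^{-1/(N-1)}\rfloor$. Some typical draw then has $b(2B)=O(B/K^3)$. Since $1/\beta=O(K^2)$, we get $b(2B)\ln\Gamma\le\beta B/2$ for large $K$. By Lemma~\ref{lem:cut}, every stationary distribution has $\pi(|q|\le B)\le1/2$, and hence mean at least $B/2$.

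If $\overline Q$ is finite, the time-averaged laws of $Q[t]$ are tight. Any limit point is stationary and has mean at most $\overline Q$. Thus $\overline Q\ge B/2$. \qed

\section{Proof of Proposition~\ref{prop:track}}

Put $U_n=4(s_n+1)W_n$, which bounds all lateral coordinates in the lanes of generation $n$. The \emph{box} $\mathcal B=\{q:\|q\|\le U_{n_0}\}$ contains all bays. All inequalities below hold once $C_0$ is large enough. In particular $U_n,m_n\le R_n^{0.1}$, because $T\le2^{\sqrt n}$. Thus generation $n$ lies within norm $1.1R_n$ and its shells have norm above $R_n$. For $n>n_0$, its lanes have $q_p\ge R_n/17$.

\subsection{Geometry}

\begin{lemma}\label{lem:geo}
(a) Track $(n,j)$ is at distance at least $R_n^{0.6}/2$ from every track of a later generation, and from the shell of $(n,j')$ for every $j'>j$.

(b) If $q$ is on track $(n,j)$ and $q'\ge q-W_n\one$, then $q'$ is not in the lane of $(n,j')$ for any $j'>j$.
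\end{lemma}

\begin{proof}
(a) The norms differ by the stated amount in every case except that of a lane of generation $n+1$. On such a lane, the axis coordinate of generation $n$ is at most $U_{n+1}$, which separates it from the shells of generation $n$. Its own axis coordinate is at least $R_{n+1}/17$, which separates it from the lanes of generation $n$.

(b) By the lexicographic order, $y_i^{j'}\le y_i^j-4W_n$ for some $i$. Then $q_i'\ge y_i^j-2W_n>y_i^{j'}+W_n$.
\end{proof}

\subsection{Behavior on One Track}

In both parts of the proposition there are $J\ge K$, $\varepsilon\in(0,1]$ and $h$ with $A_i\le J$, $\lambda\ge\varepsilon\one$ and $\mu(\phi_h)\ge\lambda+\varepsilon\one$. In part (i) this follows from the density of the rational tables. A queue changes by at most $J$ per slot, so service never takes it more than $J$ below its threshold. Let
\[
n_*=\max\{n_0,\ h-T,\ \lceil(NJ/\varepsilon)^{1000}\rceil\}.
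\]
In part (ii), $n_*=n_0$. We only analyze generations $n\ge n_*$, each of which contains a track $(n,h)$.

For track $(n,j)$, write $\kappa=\kappa_n$ and $\eta=\kappa^2$. Call the track \emph{sound} if $(1-\kappa)\mu(\phi_j)\ge\lambda+2\eta\one$. Track $(n,h)$ satisfies this even with $2\kappa$ in place of $\kappa$. For an unsound track, some user $i$ has
\begin{equation}\label{eq:unsound}
(1-2\kappa)\mu_i(\phi_j)\le(1-\kappa)(\lambda_i+2\eta)\le\lambda_i-\kappa\varepsilon+2\eta\le\lambda_i-2\eta .
\end{equation}

In each slot, draw a uniform $\xi\in[0,1]$ for the handicap and an action from every table, whether or not they are used. The \emph{lane service} of a track is the service that its action would offer, multiplied by $\one(\xi>\kappa)$. The \emph{shell service} is defined with $2\kappa$ and is never larger. Both sequences are \emph{i.i.d.}

Call a stretch of slots \emph{$x$-regular} for a track if the following holds for every user and every subinterval, say of $u$ slots. The sums of the arrivals, of arrivals minus lane service, and of arrivals minus shell service each differ from their means by at most $\eta u+x$. By Hoeffding's inequality and $(\eta u+x)^2\ge4\eta ux$, a stretch of $\Theta$ slots that begins at a stopping time fails to be $x$-regular with probability at most
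\begin{equation}\label{eq:hoeff}
6N\Theta^2\exp(-2\eta x/J^2)\le6N\Theta^2\exp(-xn^{-0.03}).
\end{equation}

Suppose that slots $s,\ldots,t-1$ are $x$-regular and that $f_i\le f$ in all of them. Suppose also that the state stays on track $(n,h)$, or stays in the lane of a sound track. Then
\begin{equation}\label{eq:reg}
Q_i[t]\le\max\{Q_i[s]-\eta(t-s),\ f+2J\}+x .
\end{equation}
Indeed, above $f+J$ the queue receives all the offered service. Apply regularity from the slot after the last one with $Q_i\le f+J$, or from $s$ if there is none.

From now on fix $n$ and write $R=R_n$. We consider tracks whose generation is at least $n_*$ and lies between $n-1$ and $n+4$. Their parameters agree with those of generation $n$ up to constant factors. The symbols $a,d,y,w,p,\eta$ refer to the track under discussion.

\begin{lemma}\label{lem:escape}
Let $\alpha$ be such a track and let the current state be outside $\mathcal B$. With probability at least $\exp(-n^{2.6})$, the scheduler idles until, within $R^2$ slots, the state is on a track other than $\alpha$ or has norm above $R_{n+3}$.
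\end{lemma}

\begin{proof}
Consider the path obtained by adding the arrivals and giving no service. It never enters $\mathcal B$. By (\ref{eq:hoeff}), with probability at least $1/2$, every queue gains at least $\varepsilon u/2-w/10$ in any $u$ consecutive slots among the next $R^2$. The path then passes norm $R_{n+3}$.

Outside $\mathcal B$, the track $\alpha$ lies in $N+1$ coordinate slabs of thickness $2w$. So the path spends at most $5(N+1)w/\varepsilon$ slots on $\alpha$. The variables $\xi$ are independent of the arrivals, and they make all these slots idle with probability at least $\kappa^{5(N+1)w/\varepsilon}\ge2\exp(-n^{2.6})$.
\end{proof}

\subsection{Descent by One Generation}

Let $\nu(q)=\min\{k\ge n_0:\|q\|\le R_k\}$. If $n_*=n_0$, call $q$ \emph{parked} when $q_p\le w$ and $\off(q)\le w$ for some sound track of generation $n_0$. If $n_*>n_0$, no state is parked.

\begin{lemma}\label{lem:descent}
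Let the chain start from an unparked state $q$ with $\nu(q)=n$, where $n>n_*$ or $n_*=n_0$. There is an almost surely finite stopping time $\tau\ge1$ such that:

(a) $\|Q[t]\|\le R_{n+4}$ for $t\le\tau$;

(b) the expected number of slots $t<\tau$ with $Q[t]\notin\mathcal B$ is at most $\exp(n^{2.9})$;

(c) with probability at least $1-\exp(-n^{2.3})$, either $\nu(Q[\tau])<n$ or $Q[\tau]$ is parked.
\end{lemma}

\begin{proof}
Call a state $z$ \emph{free} if the cube $z+[0,\sqrt R]^N$ meets no track. Stop when $\nu<n$, when the state is parked, or when the norm exceeds $R_{n+3}$. In any case, stop $\Theta=\lceil\exp(n^{2.8})\rceil$ slots after the first free state. This defines $\tau$ and gives (a). Before $\tau$, only generations $n-1$ to $n+4$ are involved, and all statements below refer to that period.

\medskip\noindent\emph{(Step 1: reaching a free state)}
A state that is not free lies within $\sqrt R$ of a track. By Lemma~\ref{lem:geo}(a), the chain stays near the tracks of a single generation until it is free. That generation is at most $n+1$, so the norm stays below $2R_{n+1}$.

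Suppose that the chain leaves track $j$ of this generation and idles. By Lemma~\ref{lem:geo}(b), its cube meets no lane of larger index. While it is not free, it is thus within $\sqrt R$ of a track of index at most $j$, or of a shell of larger index. By Lemma~\ref{lem:geo}(a), it cannot pass from the first case to the second without becoming free. So, until the chain is free, every change of track lowers the index.

Whenever the state is outside $\mathcal B$ and no trial is running, start a trial of $R^2$ slots as in Lemma~\ref{lem:escape}. Take $\alpha$ to be the track last visited, or any track if there is none. A successful trial reaches a new track or a free state. The expected number of slots spent outside $\mathcal B$ in this step is therefore at most $(m_{n+1}+1)R^2\exp(n^{2.6})$. This proves (b). The chain leaves the finite set $\mathcal B$ almost surely, since idling has positive probability everywhere. Hence $\tau$ is finite.

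\medskip
For (c), assume that the $\Theta$ slots after the first free state are $R^{0.1}$-regular for all tracks involved. By (\ref{eq:hoeff}), this fails with probability at most $\exp(-n^3)$. It has the following consequence:
\begin{equation}\label{eq:idle}
\text{if one queue grows by $z\ge\sqrt R$ during an idle period, then every queue grows by at least $z/n$.}
\end{equation}
This holds because the period lasts at least $z/J$ slots.

\medskip\noindent\emph{(Step 2: the search)}
Let the state be free, with norm at most $0.9R_g$, where $g\le n+2$. We show that, with high probability, it becomes aligned on a sound track of generation at most $g$, with $\max\{\off(q),q_p-a\}\le w/2$.

By (\ref{eq:idle}), all queues are at least $R^{0.4}$ when the chain first enters a track. So it enters through the shell. Follow it until it is aligned or enters another track. While $q_p<a-w$, all thresholds equal $a$, so the state stays out of the lane and the norm stays at least $a-w$. Once $q_p\ge a-w$, this inequality persists, because $f_p=a$. Hence the norm stays at least $a-w$ throughout, and a first aligned state has the required form.

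Suppose that the chain moves on to another track. Tracks of smaller radius are excluded by the norm. Later lanes of the same generation are excluded by Lemma~\ref{lem:geo}(b). By Lemma~\ref{lem:geo}(a), reaching anything else takes an idle period in which a queue grows by more than $\sqrt R$. So the next entry is again through a shell, of larger radius, with all queues at least $R^{0.4}$. The argument now repeats.

\emph{An unsound track does not lead into its lane.} Take $i$ from (\ref{eq:unsound}). Until the lane or another track is entered, queue $i$ receives at most the shell service. Therefore
\[
Q_i[t]\ge Q_i[s]+\eta(t-s)-R^{0.1}\qquad(s\le t).
\]
If $i$ is lateral, $Q_i$ stays above $R^{0.3}$, which excludes the lane. If $i=p$, all slots with $|q_p-a|\le w$ lie in an interval of length $(2w+R^{0.1})/\eta$. Only in these slots can a lateral threshold be below $a$. So every lateral queue stays above $R^{0.3}$, which again excludes the lane.

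\emph{Track $(g,h)$ ends the search.} Suppose that no alignment has occurred when the norm first reaches $a-w$ for this track. The norm has just grown by at least $R_g^{0.8}/2$ in an idle period. By (\ref{eq:idle}), all queues exceed $R^{0.7}$. So the state is in the shell, with norm at most $a$.

Except with probability $\exp(-n^{2.4})$, the next $R^2$ slots are $(w/10)$-regular for this track. Then (\ref{eq:reg}) keeps every queue below $a+w/5$. Until alignment, the thresholds preserve the lower bounds that define the shell, so the state remains in it. Queue $p$ is not served below $a$ and reaches $a-w$ within $O(R/\varepsilon)$ slots. The lateral thresholds are then $y_i$. By (\ref{eq:reg}), the state is aligned within $O(R/\eta)$ more slots.

\medskip\noindent\emph{(Step 3: the descent)}
Let the search end on a sound track of generation $g'$. Except with probability $\exp(-n^{2.4})$, the next $R^2$ slots are $(w/10)$-regular for it. By (\ref{eq:reg}) and the thresholds, we then have $\max\{\off(q),q_p-a\}\le0.6w$ and $q_p\ge d-J$ throughout. So the state stays in the lane.

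After $\lceil w/\eta\rceil$ slots, (\ref{eq:reg}) shows that the state is aligned for the rest of the stretch. After $O(R/\eta)$ more slots, $q_p\le d+w$. If $g'=n_0$, the state is now parked. Otherwise its norm is at most $R_{g'}/16=R_{g'-1}/2$.

\medskip\noindent\emph{(Step 4: leaving the end of the lane)}
Let $g'>n_0$. While the state remains in the lane, (\ref{eq:reg}) with $x=R^{0.1}$ gives $q_p\le d+2R^{0.1}$. The state can therefore leave only when a lateral queue exceeds $y_i+w$.

The resulting state is free. Its cube misses the lane just left because of that lateral queue. It misses later lanes by Lemma~\ref{lem:geo}(b). It misses earlier lanes, on which $q_p\ge d+R_{g'}^{0.8}-w$. It misses the shells of generation $g'$ because of its norm, and other generations by Lemma~\ref{lem:geo}(a). Its norm is at most $R_{g'-1}/2$, so Step 2 applies again with $g=g'-1$.

\medskip
After Step 1 we may take $g=n+2$. At most three rounds of Steps 2--4 then lead to a parked state or to $\nu<n$. These rounds visit fewer than $R$ tracks. Each visit in Steps 2 and 4 takes place outside $\mathcal B$. By repeated use of Lemma~\ref{lem:escape}, it ends within $\exp(n^{2.7})$ slots, except with probability $\exp(-n^3)$. Idle periods and Step 3 last at most $R^2$ slots each. The total is below $\Theta$, and summing the failure probabilities proves (c).
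\end{proof}

\subsection{Completion of the Proof}

Let $V(q)=0$ if $q$ is parked, and $V(q)=\exp(\nu(q)^3)$ otherwise. For a state covered by Lemma~\ref{lem:descent},
\[
E_qV(Q[\tau])\le e^{(n-1)^3}+e^{(n+4)^3-n^{2.3}}\le V(q)/2,
\]
and
\[
E_q\sum_{t<\tau}|Q[t]|\,\one(Q[t]\notin\mathcal B)\le NR_{n+4}\,e^{n^{2.9}}\le V(q)/2 .
\]

\emph{(Part (i))} Apply these inequalities at successive stopping times while $\nu>n_*$. During this period the state is outside $\mathcal B$. So the finite set $\{\nu\le n_*\}$ is reached in mean time at most $V(q)$ from every $q$. Since jumps are bounded, return times to this set also have finite means. The chain is therefore absorbed into finitely many positive recurrent classes. Every state has a self-loop, given by an idle slot without arrivals. The classes are thus aperiodic, and $Q[t]$ converges in distribution.

\emph{(Part (ii))} Now the inequalities hold at every unparked state. Call $\sum_t|Q[t]|\one(Q[t]\notin\mathcal B)$ the cost. From any state with $\nu=n_0$, the chain parks almost surely, at expected cost at most $V_0=\exp(n_0^3)$.

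Let a cycle start at a parked state, continue until the chain leaves $\mathcal B$, and end when it is next parked. Given the past, a cycle has expected cost at most $V_0$. By (\ref{eq:hoeff}), its first $\lceil2V_0\rceil$ slots are $(W_{n_0}/2)$-regular with probability at least $1/2$. In that case (\ref{eq:reg}) keeps the state in the bay during all of them. The expected number of cycles begun by time $t$ is thus at most $t/V_0+2$, and the expected cost up to time $t$ is at most $t+3V_0$. Hence
\[
\overline Q\le NU_{n_0}+1\le13Nn_0^5\,T^{1/(N-1)} .
\]
This completes the proof. \qed

\section{Proof of Lemma~\ref{lem:cover}}

Fix a unit-slack instance and let $k=\lceil2\sqrt K\rceil$. Assign to each pair $(i,c)$ a rate that attains $v_i(c)$, taking $v_i(c)=0$ for estimates of probability zero.

For each user, go through the estimates in increasing order of $v_i$ and divide them into consecutive classes. Start a new class whenever adding the next estimate would make the probability of the current class exceed $1/k$, or its range of values exceed $K/k$. There are fewer than $2k$ cuts of the first kind and fewer than $k$ of the second, so there are at most $3k$ classes. Each class is a singleton, or has probability at most $1/k$ and range at most $K/k$.

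Let $V_i=v_i(\widehat C_i)$, and let $\bar V_i$ be its conditional mean given the class. For $\omega\ge0$ and any $z$, the function $v\mapsto\max(\omega_iv,z)$ is affine on the ranges of all classes except at most one. Therefore
\[
E\max(\omega_iV_i,z)-E\max(\omega_i\bar V_i,z)\le\omega_iK/k^2\le\omega_i/4 .
\]
The users are independent, so we may replace the $V_i$ one at a time. This gives
\begin{equation}\label{eq:coarse}
E\max_i\omega_i\bar V_i\ \ge\ E\max_i\omega_iV_i-|\omega|/4\ \ge\ \omega\cdot(\lambda+\tfrac34\one).
\end{equation}

A \emph{priority rule} orders the pairs (user, class). It serves the user whose current pair comes first, at the assigned rate. The left side of (\ref{eq:coarse}) equals $\omega\cdot\mu$ for the rule that orders the pairs by $\omega_i\bar V_i$. By the separation theorem, some mixture of priority rules has $\mu\ge\lambda+\frac34\one$. By Carath\'eodory's theorem, $N+1$ rules suffice. Round their weights down to multiples of $1/(4(N+1)K)$, and idle with the remaining probability. Each user loses at most $1/4$.

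The resulting table is specified by a rate and a class for each of the $NM$ pairs, together with $N+1$ orders and weights. The number of such tables is at most
\[
(3kM)^{NM}\,\Big((3Nk)!\,\big(4(N+1)K+1\big)\Big)^{N+1}=K^{(3/2+o(1))NK}.
\]
They form the required list. \qed

\end{document}
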